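# Approximate realization of arbitrary hysteresis bifurcations in a FitzHugh-Nagumo neuron with weak additional delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Campbell described hysteresis between rest and a limit cycle in the delayed FitzHugh-Nagumo neuron by a fifth-order normal form. We ask which other hysteresis bifurcations this neuron can display when its nonlinearity is left unchanged. We start from any simple Hopf point at which the remaining spectrum is stable. We add finitely many linear delayed terms, of the same sign as the original one and of arbitrarily small total weight $\kappa$. The overall gain remains the only bifurcation parameter. After rescaling, the Hopf branch can then approximate any prescribed graph, so that no normal form of fixed order covers all such feedbacks. Moreover, any smooth one-parameter family of flows on a closed manifold occurs on an attracting invariant manifold, up to fast phases, a change of time scale and an arbitrarily small error, while the rest state stays stable. Under two nondegeneracy conditions, delays of order $1/\kappa$ are sufficient, and they are necessary already for two coexisting small oscillations. We also find the exact threshold of the total gain for these small-amplitude phenomena.

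## 1. Introduction

Hysteresis allows the state of a neuron to depend on the history of its input. In dynamical terms, it occurs when several attractors coexist and a slowly varying parameter forces transitions between them [1]. Chen and Campbell [2] classified hysteresis bifurcations by the attractors involved, and remarked that these may be equilibria, cycles, tori or strange attractors. They then studied one case in Plant's delayed FitzHugh-Nagumo (FHN) neuron [3]. A subcritical Hopf bifurcation and a saddle-node of limit cycles form a loop, which they described by the amplitude equation
$$\dot r=\alpha_r r+\beta_r r^3+c_r r^5. \tag{1}$$

It is natural to ask how much of their classification this one neuron contains. Local analyses of delayed FHN systems have treated generalized Hopf points, which are still governed by (1) [4,5]. It is also known that a long delay produces many coexisting periodic orbits [6], and that linear delayed feedback can reverse the direction of a Hopf bifurcation [7]. These results do not allow the bifurcation diagram to be prescribed.

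Prescribed dynamics is the subject of realization theory. Hale [8], Rybakowski [9], Faria and Magalhães [10], and Choi and LeBlanc [11] realized jets, vector fields and normal forms in delay equations by choosing a *nonlinear* delayed term. Buono and LeBlanc [12] placed prescribed imaginary eigenvalues in the spectrum of a linear delay equation, without requiring the other eigenvalues to be stable. Stelzer and Yanchuk [13] emulated networks by a single delay equation with *time-dependent* gains.

We use much less freedom. The nonlinearity is the instantaneous FHN cubic, and the equation is autonomous. We only add linear delayed terms, which are arbitrarily weak and all inhibitory (or all excitatory). We show that this suffices to approximate any Hopf branch and, up to fast phases, any one-parameter family of flows. The invariant manifolds that carry them are attracting. We also prove lower bounds on the delays and on the gain that any such construction needs.

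Section 2 introduces the model and states the results by type of transition. Section 3 derives the normal forms and proves the two realization theorems. Section 4 proves the lower bounds, and Section 5 discusses the limitations.

## 2. Classification of the realizable hysteresis bifurcations

### 2.1. Time-delayed FitzHugh-Nagumo neurons with additional feedback

We consider
$$
\begin{aligned}
\dot v&=v-\tfrac13v^3-w+\mu\Big[v(t-\tau)-v_0+\sum_l\kappa_l\big(v(t-\tau_l)-v_0\big)\Big],\\
\dot w&=\rho(v+a-bw).
\end{aligned}\tag{2}
$$
Throughout, $0<\rho<1$, $0<b<1$ and $1-2b/3<a<1$. The *rest state* $(v_0,w_0)$ is the unique equilibrium for $\mu=0$, and $v_0<-1$.

A *feedback* is a finite list of delays $\tau_l>0$ and weights $\kappa_l>0$. Its *weight* is $\kappa=\sum\kappa_l$. The empty feedback gives the model of [2,3].

Put $x=v-v_0$, $c=v_0^2-1>0$ and $f(x)=-v_0x^2-x^3/3$. After eliminating $w$, every bounded entire solution satisfies
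$$\Delta(\partial_t)x=f(x), \tag{3}$$
where
$$\Delta(s)=L(s)-\mu\Big(e^{-s\tau}+\sum_l\kappa_le^{-s\tau_l}\Big),\qquad L(s)=s+c+\frac{\rho}{s+\rho b}.$$
The eigenvalues at rest in $\operatorname{Re}s\ge0$ are the zeros of $\Delta$ there. Let $\Delta_0$ denote $\Delta$ for the empty feedback at $\mu=\mu_c\neq0$. Our basic assumption is the following.

**(H)** The zeros of $\Delta_0$ in $\operatorname{Re}s\ge0$ are exactly one simple pair $\pm i\omega_c$, with $\omega_c>0$.

Define
$$d=\Delta_0'(i\omega_c),\qquad E=e^{-i\omega_c\tau},\qquad \beta=\frac{4v_0^2}{\Delta_0(0)}+\frac{2v_0^2}{\Delta_0(2i\omega_c)}-1 .$$
The usual third-order normal form is then $d\,\dot W=(\mu-\mu_c)EW+\beta|W|^2W$. Two nondegeneracy conditions enter the statements, but only those about the delays that are needed:

**(N1)** $\beta/E\notin\mathbb R$;

**(N2)** $\operatorname{Re}(\beta/d)\ne0$.

The example in [2] has $a=0.7$, $b=0.8$, $\rho=0.5$, $\tau=15$, $\mu_c\approx-0.8048$ and $\omega_c\approx0.6237$. It satisfies (H) according to the numerical continuation reported there. These values give
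$$d\approx13.42+1.66i,\qquad E\approx-0.998-0.069i,\qquad \beta\approx2.69-1.02i,$$
so (N1) and (N2) hold numerically as well. No proof below uses these numbers. Theorem 3(c) provides points satisfying (H) for all admissible $a,b,\rho$.

### 2.2. Transition between the rest state and limit cycles

By the *amplitude* of a periodic orbit we mean the modulus of the first Fourier coefficient of $x$.

**Theorem 1.** *Assume (H). Let $\varphi$ be a smooth real function on $[0,1]$ with $\varphi(0)=0$. Let $k\ge1$, $\eta>0$ and $0<\bar\kappa\le1$. There are a feedback of weight at most $\bar\kappa$ and numbers $\delta,\gamma>0$ with the following properties.*

1. *The rest state has a Hopf bifurcation at $\mu_c$, with an attracting two-dimensional center manifold. Near $\mu_c$, the rest state is stable for $\mu>\mu_c$ and unstable for $\mu<\mu_c$.*
2. *The periodic orbits of amplitude at most $\delta$ on this manifold form one branch. The orbit of amplitude $\delta r$, $0<r\le1$, occurs at*
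$$\mu=\mu_c+\gamma\big(\varphi(r^2)+e(r)\big),\qquad \|e\|_{C^k[0,1]}<\eta .$$
3. *This orbit is asymptotically stable where $d\mu/dr<0$ and unstable where $d\mu/dr>0$.*

*The feedback can be chosen so that $\delta$ and $\gamma$ are as small as we please. If (N1) holds, it has at most $C$ delays, all at most $C/\bar\kappa$, where $C$ is independent of $\bar\kappa$.*

With $\mu=\mu_c+\gamma q$, the neuron thus approximates the bifurcation diagram of $\dot r=r(\varphi(r^2)-q)$. The choice $\varphi(h)=h-h^2$ gives the loop studied in [2]. An oscillating $\varphi$ gives any number of stable cycles coexisting with the stable rest state, with approximately prescribed saddle-node points.

An amplitude equation of degree $2n+1$ has at most $n$ limit cycles. Hence no fixed order describes all weak feedbacks. The proof also gives Hopf points at which any prescribed number of Lyapunov coefficients vanish.

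### 2.3. Transition between general attractors

System (2) has at most three equilibria, so it cannot contain every flow literally. This obstruction disappears if the flow is encoded in the intensities of fast oscillations.

**Theorem 2.** *Assume (H). Let $Q(\xi,q)$, $q\in[-1,1]$, be a smooth family of vector fields on a closed manifold $M$. Let $k\ge1$, $\eta>0$ and $0<\bar\kappa\le1$. There are an integer $N$, a feedback of weight at most $\bar\kappa$ and numbers $\gamma,\gamma'>0$ such that the following hold for all $\mu=\mu_c+\gamma q$ with $|q|\le1$.*

1. *The rest state is asymptotically stable.*
2. *System (2) has an asymptotically stable invariant $C^k$ manifold diffeomorphic to $M\times\mathbb T^N$. On it,*
$$\dot\xi=\gamma'\big(Q(\xi,q)+R(\xi,\theta,q)\big),\qquad \|R\|_{C^k}<\eta,\qquad |\dot\theta_j-\omega_c|<\eta .$$

*The feedback can be chosen so that $\gamma$, and $\sup|x|$ on the manifold, are as small as we please. If (N1) holds, it has at most $C$ delays, all at most $C/\bar\kappa$, where $C$ is independent of $\bar\kappa$.*

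Trapping regions, and passages from one trapping region into another, survive a small error $R$. The neuron therefore inherits the hysteretic loops that are described in these terms.

For example, let $Q^\pm$ be any two vector fields on a closed manifold $M_0$. Both may be chaotic. On $M=S^1\times M_0$, let the first coordinate obey $\dot s=q+s-s^3$ on an arc $[-2,2]$. Let the second follow $Q^\pm$ in
$$U_\pm=\{1/2\le\pm s\le2\}\times M_0 .$$
For small $\eta$, the set $U_\pm\times\mathbb T^N$ is trapping when $\pm q\ge-1/3$. It absorbs $U_\mp\times\mathbb T^N$ when $\pm q\ge1/2$. This is a reversible catastrophe between two attractors whose slow motions obey perturbations of the two prescribed flows.

### 2.4. Limits on the delays and the gain

Set
$$\mu_*=\Big(c^2-\rho^2b^2-2\rho+2\rho\sqrt{1+2bc+2\rho b^2}\Big)^{1/2}.$$
For the parameters of [2], $\mu_*\approx0.750$.

**Theorem 3.**

*(a) Assume (H) and (N2). There is $\eta_0>0$ such that the following holds whenever $|\mu-\mu_c|\le\eta_0$ and $\sum\kappa_l(1+\tau_l)\le\eta_0$. There is at most one nonconstant periodic orbit with $|x|\le\eta_0$. Every nonempty compact invariant set on which $|x|\le\eta_0$ contains this orbit or the rest state.*

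*(b) Suppose that $|\mu|(1+\kappa)+|v_0|r_0+r_0^2/3<\mu_*$. Then, whatever the delays, every nonempty compact invariant set on which $|x|\le r_0$ contains the rest state.*

*(c) For each of $\mu_c=\pm\mu_*$ there is a delay $\tau$ for which (H) holds.*

By (a), a feedback of weight $\kappa\le\eta_0/2$ that produces two disjoint small oscillating attractors near $\mu_c$ must have a delay of at least $\eta_0/(2\kappa)$. The same is true if it produces two small cycles. Under (N1) and (N2), the order $1/\bar\kappa$ in Theorems 1 and 2 is therefore optimal.

By (b), no arbitrarily small oscillations exist when the total gain $|\mu|(1+\kappa)$ stays below a fixed number less than $\mu_*$. By (c), both realization theorems apply at total gains arbitrarily close to $\mu_*$.

## 3. Normal forms of the neuron with weak feedback

We use the center manifold and Hopf theorems for delay equations [14]. If the noncritical spectrum is stable, there is a parameter-dependent center manifold of any finite smoothness. It attracts solutions exponentially as long as they remain small. Consequently, a small compact set that is asymptotically stable within it is asymptotically stable in the full phase space.

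### 3.1. Design of the characteristic function

We first reduce to the case where (N1) holds. Add two delays $t_0$ and $t_0+\pi/\omega_c$, with $0<t_0\le\pi/\omega_c$, and give them the same small weight $\kappa_0$. Their contributions cancel at $\pm i\omega_c$. Hence (H) persists by Rouché's theorem, and $-\partial_\mu\Delta(i\omega_c)$ is still $E$.

For the new function, $\Delta(0)$ does not depend on $t_0$, while
$$\Delta(2i\omega_c)=\Delta_0(2i\omega_c)-2\mu_c\kappa_0e^{-2i\omega_ct_0}.$$
As $t_0$ varies, the new $\beta$ describes a circle, and a circle is not contained in the line $E\mathbb R$. If (N1) fails, we absorb such a pair of terms into $\Delta_0$. From now on we may assume that
$$\alpha_0=iE/\beta\quad\text{satisfies}\quad\operatorname{Re}\alpha_0\ne0 .$$

The following interpolation lemma is proved in the appendix.

**Lemma 4.** *At finitely many distinct points $i\Omega_j\in i\mathbb R$, prescribe Taylor polynomials of order $n\ge1$, each with zero constant term and nonzero linear term. There are finitely many $T_l\ge0$ and a complex vector $B^0$ such that the functions*
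$$D(z;B)=dz+\sum_lB_le^{-zT_l}$$
*have the following properties.*

- *$D(\cdot\,;B^0)$ has the prescribed Taylor polynomials and no other zeros in $\operatorname{Re}z\ge0$.*
- *The affine map from $B$ to the $n$-jets of $D$ at the points $i\Omega_j$ is onto.*

We now turn the complex numbers $B_l$ into positive weights. For small $\varepsilon>0$ and $j=0,1,2,3$, choose
$$\tau_{lj}\in\big(T_l/\varepsilon,\;T_l/\varepsilon+2\pi/\omega_c\big]\quad\text{with}\quad-\mu_ce^{-i\omega_c\tau_{lj}}=|\mu_c|\,i^{\,j}.$$
Give this delay the weight
$$\kappa_{lj}=\frac{\varepsilon}{|\mu_c|}\Big(|B^0|+1+\tfrac12\operatorname{Re}(B_l\,i^{-j})\Big),\qquad |B-B^0|\le1. \tag{4}$$
These weights are positive and their sum is $O(\varepsilon)$. The delays are $O(1/\varepsilon)$, they do not depend on $B$, and their number is fixed. Taking $\varepsilon$ to be a small multiple of $\bar\kappa$ will therefore give the last assertions of Theorems 1 and 2.

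Write $\Delta_\varepsilon(s;\mu,B)$ for the resulting characteristic function. It is real-affine in $B$.

**Lemma 5.** *As $\varepsilon\to0$, the following limits hold locally uniformly in $(z,p,B)$, with all derivatives:*
$$
\begin{aligned}
\varepsilon^{-1}\Delta_\varepsilon(i\omega_c+\varepsilon z;\mu_c+\varepsilon p,B)&\to D(z;B)-Ep,\\
\Delta_\varepsilon(il\omega_c+\varepsilon z;\mu_c+\varepsilon p,B)&\to\Delta_0(il\omega_c)\qquad(l\in\mathbb Z).
\end{aligned}\tag{5}
$$
*Put $\omega_j=\omega_c+\varepsilon\Omega_j$. For small $\varepsilon$, the map $B\mapsto(\Delta_\varepsilon(i\omega_j;\mu_c,B))_j$ has surjective derivative and has a zero $B^\varepsilon$, with $B^\varepsilon\to B^0$. For any such family of zeros and small $\varepsilon$, the zeros of $\Delta_\varepsilon(\cdot\,;\mu_c,B^\varepsilon)$ in $\operatorname{Re}s\ge0$ are exactly the points $\pm i\omega_j$, and they are simple.*

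*Proof.* We have $\varepsilon\tau_{lj}\to T_l$, $\sum_ji^j=0$ and $\frac12\sum_j i^j\operatorname{Re}(B_li^{-j})=B_l$. These facts give (5).

After division by $\varepsilon$, the stated real-affine map converges to a surjective affine map that vanishes at $B^0$. This gives surjectivity and the existence of $B^\varepsilon$.

In $\operatorname{Re}s\ge0$ we have $|\Delta_\varepsilon-\Delta_0|\le C\varepsilon$ at $\mu=\mu_c$. By (H), we also have
$$|\Delta_0(s)|\ge C^{-1}\min\{1,|s-i\omega_c|,|s+i\omega_c|\}.$$
Thus all zeros in this half-plane are within $O(\varepsilon)$ of $\pm i\omega_c$. Apply Hurwitz's theorem to the first limit in (5). There is exactly one zero near each $z=i\Omega_j$, and there are no others in $\operatorname{Re}z\ge0$. That zero is $i\Omega_j$ itself, by the choice of $B^\varepsilon$. ∎

### 3.2. Derivation of the amplitude equation of arbitrary order

We prove Theorem 1. The nonlinearity converts amplitude into a frequency shift, and the linear feedback converts this shift into any desired change of gain. To first order, this is the mechanism of [7].

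By approximation, we may assume that $\varphi(h)=\sum_{l=1}^n\varphi_lh^l$. Choose $\sigma=\pm1$ with $\sigma\operatorname{Re}\alpha_0<0$. Apply Lemma 4 at the single point $0$, with Taylor polynomial $\sigma\beta z/i$. By surjectivity, there is an affine family $B(u)$, for $u\in\mathbb R^n$ near zero, with $B(0)=B^0$ and
$$D(i\Omega;B(u))=\beta\sigma\Omega+E\sum_{l=1}^nu_l(\sigma\Omega)^l+O(\Omega^{n+1}). \tag{6}$$
As in Lemma 5, we correct $B(u)$ by an affine function of $u$ that tends to zero with $\varepsilon$, so that $\Delta_\varepsilon(i\omega_c;\mu_c,B)=0$ for every $u$.

For a periodic solution $x=\sum X_le^{il\nu t}$ with $X_1=\sqrt h$, equation (3) reads
$$\Delta(il\nu)X_l=(f(x))_l .$$
The equations with $l\neq\pm1$ determine the corresponding $X_l$ recursively in powers of $\sqrt h$. The remaining equation is the usual bifurcation equation [15]:
$$\Delta(i\nu)=\sum_{l=1}^nb_lh^l+O(h^{n+1}),\qquad b_1=\frac{4v_0^2}{\Delta(0)}+\frac{2v_0^2}{\Delta(2i\nu)}-1. \tag{7}$$
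Each $b_l$ is a fixed polynomial in finitely many of the numbers $1/\Delta(ij\nu)$, $j\ne\pm1$. The Taylor coefficients of the branch up to order $h^n$ are determined by (7) without its remainder.

In this truncated equation, put $\nu=\omega_c+\varepsilon\Omega$, $\mu=\mu_c+\varepsilon p$ and $h=\varepsilon H$, and divide by $\varepsilon$. By (5), the result converges with all derivatives to
$$D(i\Omega;B(u))-Ep=\beta H. \tag{8}$$
Since $\beta$ and $E$ are linearly independent over $\mathbb R$, the implicit function theorem applies to $(\Omega,p)$. By (6), the solution of (8) is
$$\sigma\Omega=H+O(H^{n+1}),\qquad p=\sum_{l=1}^nu_lH^l+O(H^{n+1}).$$
Hence the map from $u$ to the first $n$ Taylor coefficients of $p(H)$ tends to the identity in $C^1$ as $\varepsilon\to0$. It therefore has a zero $u^\varepsilon\to0$ at which it is a local diffeomorphism.

By Lemma 5, the spectrum at $u^\varepsilon$ consists of the simple pair $\pm i\omega_c$ and stable eigenvalues. The derivative of the critical eigenvalue with respect to $\mu$ tends to $E/D'(0;B^0)=\sigma\alpha_0$, which has negative real part. Now fix a small $\varepsilon$. Assertion 1 holds for all $u$ near $u^\varepsilon$, and the Hopf theorem gives a unique local branch, uniformly in such $u$.

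For small $\delta$, choose $u$ near $u^\varepsilon$ so that the coefficient of $h^l$ in $\mu-\mu_c$ equals $\delta^{2n+1-2l}\varphi_l$, for $1\le l\le n$. This is possible because all these numbers tend to zero. At $h=\delta^2r^2$ we obtain
$$\mu-\mu_c=\delta^{2n+1}\big(\varphi(r^2)+O(\delta)\big)\quad\text{in }C^k[0,1].$$
This is assertion 2, with $\gamma=\delta^{2n+1}$.

Finally, let $\Pi(\varrho,\mu)$ be the return map to a ray in the center manifold. The function $(\Pi-\varrho)/\varrho$ has negative $\mu$-derivative near $(0,\mu_c)$, and it vanishes on the branch $\mu=\mu(\varrho)$. It is therefore $\mu(\varrho)-\mu$ times a positive function. This gives assertion 3. It also shows that the first $n$ Lyapunov coefficients vanish at $u=u^\varepsilon$. ∎

### 3.3. Derivation of the third-order normal form at a multiple Hopf point

Let $\Lambda\subset\{m\in\mathbb Z^N:\sum_jm_j=1\}$ be a finite set containing the unit vectors $e_j$. Given $\lambda_m\in\mathbb C$, signs $\sigma_m=\pm1$ and a nonzero real multiple $\alpha$ of $\alpha_0$, consider
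$$Z_m'=(\lambda_m+\sigma_m\alpha q)Z_m+i\sigma_m\mathcal N_m(Z),\qquad \mathcal N_m(Z)=\sum_{m_1+m_2-m_3=m}Z_{m_1}Z_{m_2}\overline{Z_{m_3}}. \tag{9}$$
All indices lie in $\Lambda$. This system commutes with the action $Z_m\mapsto e^{im\cdot\theta}Z_m$ of $\mathbb T^N$.

**Lemma 6.** *Fix (9), a ball in $\mathbb C^\Lambda$ and a finite order of differentiability. For small $\varepsilon$ and then small $\delta$, there is a feedback of the form (4) with the following property. At $\mu=\mu_c+\delta^2(\alpha/\alpha_0)q$, the neuron has an attracting center manifold on which, in coordinates $z=\delta Z$ and time $T=\delta^2t$,*
$$\frac{dZ_m}{dT}=i\delta^{-2}(m\cdot\omega)Z_m+(\lambda_m+\sigma_m\alpha q)Z_m+i\sigma_m\mathcal N_m(Z)+\mathcal R_m(Z,q). \tag{10}$$
*Here $\omega_j=\omega_c+O(\varepsilon)$. On the ball and for $|q|\le1$, the remainder and its derivatives up to the given order are at most $o_{\varepsilon\to0}(1)+C_\varepsilon\delta$.*

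*Proof.* Choose $\Omega\in\mathbb R^N$ with rationally independent entries. Apply Lemmas 4 and 5 at the distinct points $i\,m\cdot\Omega$, with prescribed derivatives $\beta/(i\sigma_m)$. The critical frequencies are
$$\omega_m=\omega_c+\varepsilon\, m\cdot\Omega=m\cdot\omega,\qquad \omega=(\omega_c+\varepsilon\Omega_j)_j .$$
They are all close to $\omega_c$, so there are no quadratic resonances. By rational independence, the cubic resonances are exactly $m_1+m_2-m_3=m$.

Normalize the critical coordinates so that $x=\sum_m(z_m+\bar z_m)+O(|z|^2)$. Set $z_{-m}=\bar z_m$ and $\omega_{-m}=-\omega_m$. By (3), the quadratic part of $x$ in normal form coordinates is
$$-v_0\sum_{m_1,m_2\in\pm\Lambda}\frac{z_{m_1}z_{m_2}}{\Delta_\varepsilon(i\omega_{m_1}+i\omega_{m_2})}.$$
Insert this into $f(x)$ and apply the solvability condition. In the equation for $z_m$, summed over ordered resonant triples, the coefficient of $z_{m_1}z_{m_2}\bar z_{m_3}$ is
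$$\frac{1}{\Delta_\varepsilon'(i\omega_m)}\left(\frac{2v_0^2}{\Delta_\varepsilon(i\omega_{m_1}+i\omega_{m_2})}+\frac{2v_0^2}{\Delta_\varepsilon(i\omega_{m_1}-i\omega_{m_3})}+\frac{2v_0^2}{\Delta_\varepsilon(i\omega_{m_2}-i\omega_{m_3})}-1\right).$$
By (5), this tends to $i\sigma_m$. Likewise, the $\mu$-derivative of the $m$th eigenvalue tends to $\sigma_m\alpha_0$.

Now fix $\varepsilon$. By the surjectivity in Lemma 5, a change of $B$ of order $\delta^2$ moves the eigenvalues by $\delta^2\lambda_m+O(\delta^4)$. The weights remain positive. We diagonalize the linear part, smoothly in the parameters. The omitted terms are then $O(|z|^4+\delta^2|z|^2+\delta^4|z|)$, and after scaling they are $O_\varepsilon(\delta)$. ∎

### 3.4. Flows contained in the third-order normal form

The nonlinear coefficients in (9) are fixed up to sign. We show that (9) nevertheless contains every family of flows. Realization through slow manifolds and Lotka-Volterra systems has precedents, for example [16], and representing monomials by fast variables is a classical device of chemical kinetics [17]. The step particular to (9) is the production of one-way couplings from damped combination tones.

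Call a compact invariant manifold without boundary *strongly attracting* if there are constants $C$ and $\nu_2>(k+1)\nu_1>0$ with two properties:

- the linearized flow on the tangent bundle has norm at most $Ce^{\nu_1|T|}$ for all $T$;
- the induced flow on the normal bundle has norm at most $Ce^{-\nu_2T}$ for $T\ge0$.

We use two standard results, including their dependence on the parameter $q$.

**Persistence** [18,19]. A strongly attracting manifold of a flow or a diffeomorphism is asymptotically stable. Under a small $C^{k+1}$ perturbation it persists as a $C^{k+1}$-close strongly attracting manifold. The latter is the maximal invariant set in a fixed neighbourhood.

**Slow manifolds** [20]. Consider a smooth system $u'=F(u,h,\zeta)$, $\zeta^jh'=G(u,h,\zeta)$, with $j=1$ or $2$. Suppose that $G(u,h_0(u),0)=0$ over a compact set, and that $\partial_hG$ has its spectrum in the open left half-plane there. For small $\zeta>0$ there is a locally invariant graph $h=h_0+O(\zeta)$, in any fixed $C^r$ norm. Its normal contraction rate tends to infinity as $\zeta\to0$.

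Together, these results show that a strongly attracting manifold of the reduced system gives one of the full system. Indeed, it persists inside the graph. Its normal linearization in the full space is block triangular, with one block inside the graph and one transverse to it.

Embed $M$ in $(0,\infty)^n$, and let $\pi$ be the nearest-point projection of a tubular neighbourhood onto $M$. Consider a family of systems whose first $n$ variables are called $\xi$. We say that it *carries $Q$* if it has strongly attracting manifolds on which $\pi(\xi)$ is a diffeomorphism onto $M$, and the induced family on $M$ differs from $Q$ by less than $\eta/2$ in $C^k$. This property survives small perturbations and passes from a reduced system to the full one.

**Lemma 7.** *After a constant rescaling of time, some system (9) has a quotient by $\mathbb T^N$ that carries $Q$, with $\xi_j=|Z_{e_j}|^2$ for $j\le n$. The corresponding manifolds $M\times\mathbb T^N$ of (9) are strongly attracting. Moreover, $\alpha/\alpha_0>0$, and the origin is linearly asymptotically stable for $|q|\le1$.*

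*Proof.* **Step 1: a polynomial system.** For large $K_0$, the field $Q(\pi\xi,q)-K_0(\xi-\pi\xi)$ carries $Q$. Divide its $j$th component by $\xi_j$ and approximate the result by a polynomial in $C^{k+1}$. This gives a system
$$\xi_j'=\xi_jF_j(\xi,q)$$
that carries $Q$, with polynomials $F_j$.

**Step 2: quadratic growth rates.** Write the $F_j$ as polynomials in $\xi$ and $s=q+2$. Introduce variables $h_1,h_2,\dots$ successively. Each $h_l$ stands for an expression $\Pi_l$ that is either one earlier variable or a product of two distinct earlier variables. Here $\xi$ and $s$ count as earlier variables, and squares are formed by first making a copy. After finitely many steps, each $F_j$ is an affine function $\tilde F_j(\xi,s,h)$.

Consider
$$
\begin{aligned}
s'&=Ks(q+2-s),\\
h_l'&=Kh_l(q+2-s+\Pi_l-h_l),\\
\xi_j'&=\xi_j\big(K(q+2-s)+\tilde F_j\big).
\end{aligned}
$$
The hyperplane $s=q+2$ is invariant and has normal contraction rate at least $K$. Inside it we have a slow-fast system with critical manifold $h_l=\Pi_l$. The fast Jacobian is triangular, with diagonal entries $-h_l<0$. Hence this system carries $Q$ for a large $K$, which we now fix.

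If we call all its variables $I_j$, it has the form
$$I_j'=I_j\Big(Kq+A_j+\sum_lA_{jl}I_l+\sum_{l,l'}A_{jll'}I_lI_{l'}\Big), \tag{11}$$
where $j,l,l'$ are distinct in the last sum. All $I_j$ are positive on the invariant manifold.

**Step 3: reduction to a special class of couplings.** For $m=e_j+e_l-e_{l'}$ with $l'\notin\{j,l\}$, put
$$I^{|m|}=I_jI_lI_{l'},\qquad Y_m=I^{|m|}\,m\cdot\partial_I .$$
The case $j=l$ is allowed. The real span of these fields contains
$$I_j^2I_l(2\partial_j-\partial_l)=Y_{2e_j-e_l}\qquad(j\ne l) \tag{12}$$
and, for distinct indices,
$$I_jI_lI_{l'}\partial_j=\tfrac12\big(Y_{e_j+e_l-e_{l'}}+Y_{e_j+e_{l'}-e_l}\big). \tag{13}$$
We claim that $Q$ is carried by a system
$$I'=\sum_j(Kq+\tilde A_j)I_j\partial_j+\sum_mg_mY_m,\qquad \tilde A_j<-K,\quad g_m\in\mathbb R. \tag{14}$$

Adjoin three variables $J_1,J_2,J_3$, which will be held near $1$. In these variables, the fields (12) and (13) generate the growth rates
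$$P_j(J)=\sum_{l\ne j}\big(2u_{jl}J_jJ_l-u_{lj}J_l^2\big)+u_j\prod_{l\neq j}J_l,$$
with nine free real coefficients. The Jacobian $S$ of $P$ at $\mathbf 1=(1,1,1)$ has entries
$$S_{jj}=2\sum_{l\ne j}u_{jl},\qquad S_{jl}=2(u_{jl}-u_{lj})+u_j\quad(l\ne j).$$
Suppose that $S=0$. Then $u_j+u_l=0$ for every pair, so all $u_j$ vanish. Thus $u_{jl}$ is symmetric with zero row sums, which for three indices forces $u_{jl}=0$. Consequently, every $3\times3$ matrix occurs as $S$.

Choose a basis $\mathbf 1,y,y'$ with $y=(1,1,2)$, and set
$$S\mathbf 1=y,\qquad Sy=-\mathbf 1-2y,\qquad Sy'=-y'.$$
All eigenvalues of $S$ equal $-1$. Euler's identity gives $P(\mathbf 1)=y/2$, which has positive entries. We take
$$J_j'=J_j\big(Kq+K_1(P_j(J)-P_j(\mathbf 1))\big).$$
We then make three replacements in (11):

- replace $A_j$ by $A_j-K_2+K_2J_1J_2$, with $K_2$ fixed so that all $A_j-K_2<-K$;
- for $l\ne j$, replace $A_{jl}I_l$ by $A_{jl}I_lJ_1$;
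- replace the field $A_{jj}I_j^2\partial_j$ by $\frac12A_{jj}I_j^2J_1(2\partial_j-\partial_{J_1})$.

By (12) and (13), the combined system has the form (14) for large $K_1$. The extra term in the equation for $J_1$ does not depend on $K_1$. Thus $J=\mathbf 1$ is an attracting critical manifold as $K_1\to\infty$, and its reduced system is (11). This proves the claim. Let $N$ be the number of variables in (14).

**Step 4: damped combination tones.** Let $\mathcal M=\{m:g_m\ne0\}$ and $\Lambda=\{e_1,\dots,e_N\}\cup\mathcal M$. For $m=e_j+e_l-e_{l'}$, put $n_m=2$ if $j\ne l$ and $n_m=1$ if $j=l$.

Let $\sigma$ be the sign of $\operatorname{Re}\alpha_0$, and let $\zeta>0$ be small. In (9), choose
$$\alpha=\frac{\zeta K\alpha_0}{2|\operatorname{Re}\alpha_0|},\qquad\sigma_{e_j}=\sigma,\qquad\lambda_{e_j}=\frac{\zeta\tilde A_j}{2},\qquad\lambda_m=-\frac{\ell_m}{\zeta}\quad(m\in\mathcal M).$$
Here $\ell_m>0$ and $\sigma_m=\pm1$ are determined by $g_m=-2\sigma_mn_m^2/\ell_m$. For small $\zeta$, the origin is linearly asymptotically stable.

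Symmetrizing over the quadruples with $m_1+m_2=m_3+m_4$ gives the vector identity
$$\sum_{m\in\Lambda}m\,\operatorname{Im}(\overline{Z_m}\mathcal N_m)=0. \tag{15}$$
Write $Z_{e_j}=\sqrt{I_j}e^{i\theta_j}$, and write $Z_m=\zeta C_me^{im\cdot\theta}$ for $m\in\mathcal M$. By symmetry, $(I,C)$ obeys a closed system. The derivative $\theta'$ is a smooth function of $(I,C,q,\zeta)$ when all $I_j>0$. For $m\in\mathcal M$ we have
$$e^{-im\cdot\theta}\mathcal N_m=n_m\sqrt{I^{|m|}}+O(\zeta).$$

If $\sigma=-1$, we now reverse all the signs $\sigma_m$, $m\in\mathcal M$. In both cases we then have $g_m=-2\sigma\sigma_mn_m^2/\ell_m$. Using (15) in the equation for $I_j$, we find
$$
\begin{aligned}
I_j'&=\zeta\Big((Kq+\tilde A_j)I_j-2\sigma\sum_{m\in\mathcal M}m_jn_m\sqrt{I^{|m|}}\operatorname{Im}C_m+O(\zeta)\Big),\\
\zeta C_m'&=-\ell_mC_m+i\sigma_mn_m\sqrt{I^{|m|}}+O(\zeta).
\end{aligned}
$$
In the time $\zeta T$ this is a slow-fast system. Its attracting critical manifold is $C_m=i\sigma_mn_m\sqrt{I^{|m|}}/\ell_m$, and its reduced system is exactly (14). It therefore carries $Q$ for small $\zeta$.

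Restoring the phases does not change the normal linearization. It adds a triangular block with zero growth rate to the tangential linearization. Hence the manifolds $M\times\mathbb T^N$ are strongly attracting. ∎

### 3.5. Return to the neuron

We now prove Theorem 2. Fix the system given by Lemma 7 and apply Lemma 6. It remains to check that persistence is uniform in the fast rotation in (10).

This rotation is an isometry and commutes with (9). Let $\Phi$ be the time-one map of (9), and let $\mathrm{Rot}_\psi$ denote the action of $\psi\in\mathbb T^N$. Passing to the rotating frame shows that the time-one map of (10) is
$$\mathrm{Rot}_\psi\circ\Psi,\qquad\psi=\delta^{-2}\omega .$$
Here $\Psi$ is as $C^{k+1}$-close to $\Phi$ as we wish, provided that first $\varepsilon$ and then $\delta$ are small.

All the maps $\mathrm{Rot}_\psi\circ\Phi$ have the same strongly attracting manifold, and they form a compact family. The persistence theorem therefore applies uniformly in $\psi$. It gives a nearby strongly attracting manifold for the time-one map of (10).

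For $0\le T\le1$, the image of this manifold under the flow of (10) is again invariant under the time-one map, and it stays in the isolating neighbourhood. By local maximality, the manifold is invariant under the flow.

Use $(\pi(I_1,\dots,I_n),\theta)$ as coordinates on it. The fast rotation contributes only a constant to $\theta'$. In the original time, we obtain assertion 2 with $\gamma'=\delta^2\zeta$ and $\gamma=\delta^2\alpha/\alpha_0$. We also have $x=O(\delta)$ on the manifold. Since the center manifold is attracting, the stability holds in the full phase space.

The linearizations of (9) and (10) at the origin have eigenvalues with nearly the same real parts. This gives assertion 1. ∎

## 4. Lower bounds

By the Krylov-Bogolyubov theorem, a nonempty compact invariant set carries a shift-invariant probability measure on its entire solutions. Under this measure, $x$ is a bounded stationary process. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product at time zero. Convolution operators act on the spectral representation of $x$ through their Fourier multipliers.

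### 4.1. The gain

Put $X=\nu^2+\rho^2b^2$. A direct calculation gives
$$|L(i\nu)|^2=X+\frac{\rho^2(1+2bc+2\rho b^2)}{X}+c^2-\rho^2b^2-2\rho .$$
The minimum is attained only at $X=\rho\sqrt{1+2bc+2\rho b^2}$, which exceeds $\rho^2b^2$. Hence $|L(i\nu)|\ge\mu_*$, with equality at exactly one pair $\pm\omega_*\ne0$. Also $\mu_*>0$, because $\operatorname{Re}L(i\nu)>0$.

Part (b) of Theorem 3 is now the classical small-gain argument. By (3),
$$\big(\mu_*-|\mu|(1+\kappa)\big)\|x\|\le\|f(x)\|\le\big(|v_0|r_0+r_0^2/3\big)\|x\|,$$
so $x=0$ almost surely.

For (c), the maximum principle applied to $1/L$ gives $|L|\ge\mu_*$ in $\operatorname{Re}s\ge0$. If $|\mu_c|=\mu_*$, the only possible zeros of $\Delta_0$ in this half-plane are therefore $\pm i\omega_*$. Choose a large $\tau$ with $\mu_ce^{-i\omega_*\tau}=L(i\omega_*)$. Then $\Delta_0'(i\omega_*)=L'(i\omega_*)+\tau L(i\omega_*)\ne0$, so (H) holds. ∎

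### 4.2. The length of the delays

We prove (a). The delays are not bounded, so there need be no uniform spectral gap, and we avoid center manifolds. We show instead that every small stationary solution has a single frequency near $\omega_c$.

**Separation of frequencies.** Fix a small $\vartheta<\omega_c/4$. Let $\chi$ be a smooth cutoff supported in $|\nu-\omega_c|\le\vartheta$ and equal to $1$ for $|\nu-\omega_c|\le\vartheta/2$. Let $P$ be the Fourier multiplier with symbol $\chi$, and put $W=Px$. Below, the constants $C$ may depend on $\vartheta$, but not on the feedback or on $\eta_0$.

Equation (3) gives
$$x=2\operatorname{Re}W+H*f(x),\qquad \hat H(\nu)=\frac{1-\chi(\nu)-\chi(-\nu)}{\Delta(i\nu)}. \tag{16}$$
We claim that $\int(1+|s|)|H(s)|\,ds\le C$. To see this, modify $\Delta_0(i\nu)$ where the numerator vanishes, so that it is smooth and has no zeros. Its reciprocal has two derivatives in $L^2$, and is itself in $L^2$. It is therefore the Fourier transform of a function that is integrable with weight $1+|s|$. The difference $\Delta-\Delta_0$ is the transform of a measure of weighted norm $O(\eta_0)$. A Neumann series proves the claim.

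For every small bounded function $U$, contraction gives a unique small solution $\mathcal X[U]$ of
$$X=2\operatorname{Re}U+H*f(X).$$
In particular, $x=\mathcal X[W]$. If $U$ and $\tilde U$ are $O(\eta_0)$, iterating the Lipschitz estimate gives the pointwise bound
$$\big|Pf(\mathcal X[U])-Pf(\mathcal X[\tilde U])\big|\le\eta_0\,H_1*|U-\tilde U|, \tag{17}$$
where $H_1\ge0$ and $\int(1+|s|)H_1\,ds\le C$.

**Pure oscillations.** Let $U=Ae^{i\nu t}$ with $|A|\le C\eta_0$ and $|\nu-\omega_c|\le C\eta_0$. Then $\mathcal X[U]$ is periodic, and translation invariance gives
$$Pf(\mathcal X[U])=F(|A|^2,\nu)\,U .$$
By the analytic contraction theorem, $F(h,\nu)$ is analytic in $h$ on a uniform disc, with uniform bounds. Its linear coefficient is the number $b_1$ in (7).

In the phase variable $\phi=\nu t$, the convolution in (16) becomes $\int H(s)f(X(\phi-\nu s))\,ds$. The Lipschitz constant of $f(X)$ in $\phi$ is $O(|A|^2)$, and $H$ has a bounded first moment. Hence $X$ is Lipschitz in $\nu$ with constant $O(|A|^2)$. As $\eta_0\to0$, we therefore have uniformly
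$$\partial_hF=\beta+o(1),\qquad |F(h,\nu)-F(h,\tilde\nu)|\le Ch|\nu-\tilde\nu|. \tag{18}$$
On the support of $\chi$, the assumption on the feedback also gives
$$|\Delta(i\nu)-\Delta(i\tilde\nu)-id(\nu-\tilde\nu)|\le C_1(\vartheta+\eta_0)|\nu-\tilde\nu|, \tag{19}$$
where $C_1$ is independent of $\vartheta$.

**The mean frequency.** From (16) we get $\|x\|\le4\|W\|$ for small $\eta_0$. If $\|W\|=0$, the measure is carried by the rest state.

Otherwise, let $\nu_0$ be the mean of the normalized spectral measure of $W$. Since $\Delta(\partial_t)W=Pf(x)$, we have $\|\Delta(\partial_t)W\|\le C\eta_0\|W\|$. Together with (19) and $\Delta(i\omega_c)=O(\eta_0)$, this gives $|\nu_0-\omega_c|\le C\eta_0$.

Set $V=\dot W-i\nu_0W$. Then
$$\langle V,W\rangle=0,\qquad\|W(s)-e^{i\nu_0s}W(0)\|\le|s|\,\|V\| .$$
Apply (17) at time zero, with $U=W$ and $\tilde U(s)=e^{i\nu_0s}W(0)$. Use (19) for the linear part. We obtain
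$$V=G(|W|^2)W+\mathcal E,\qquad G(h)=\frac{F(h,\nu_0)-\Delta(i\nu_0)}{d}, \tag{20}$$
with
$$\|\mathcal E\|\le\big(C_1\vartheta/|d|+C\eta_0\big)\|V\| .$$

**Vanishing of $V$.** The quantity $\operatorname{Re}(V\overline W)\operatorname{Re}G(|W|^2)$ is the time derivative of a function of $|W|^2$. By stationarity, its expectation is zero. Pairing (20) with $(\operatorname{Re}G)W$ therefore gives
$$\|(\operatorname{Re}G)W\|\le\|\mathcal E\| .$$

By (18) and (N2),
$$|G(h)-G(h')|\le C_0|\operatorname{Re}G(h)-\operatorname{Re}G(h')|,\qquad C_0=\frac{2|\beta/d|}{|\operatorname{Re}(\beta/d)|}.$$
Let $h_0$ minimize $|\operatorname{Re}G|$ on an interval $[0,C\eta_0^2]$ containing all values of $|W|^2$. Then $|G-G(h_0)|\le2C_0|\operatorname{Re}G|$ on this interval. Since $V$ is orthogonal to $W$, equation (20) implies
$$\|V\|\le\|(G-G(h_0))W\|+\|\mathcal E\|\le(2C_0+1)\|\mathcal E\| .$$
We choose first $\vartheta$ and then $\eta_0$ so small that the right-hand side is at most $\|V\|/2$. This forces $V=0$.

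Almost every solution thus has $W=Ae^{i\nu_0t}$. It is either the rest state or the periodic solution $\mathcal X[W]$, and in the latter case
$$\Delta(i\nu_0)=F(|A|^2,\nu_0).$$

**Uniqueness.** Suppose that $(h,\nu)$ and $(\tilde h,\tilde\nu)$ both solve this last equation in the range considered. By (18) and (19),
$$|id(\nu-\tilde\nu)-\beta(h-\tilde h)|\le\big(C_1\vartheta+o(1)\big)\big(|\nu-\tilde\nu|+|h-\tilde h|\big).$$
By (N2), the numbers $id$ and $\beta$ are linearly independent over $\mathbb R$. For small $\vartheta$ and $\eta_0$, the two pairs therefore coincide.

Thus every invariant probability measure with $|x|\le\eta_0$ is carried by the rest state and by at most one periodic orbit, which is the same for all such measures. This proves (a). ∎

## 5. Conclusions

At a simple Hopf point with otherwise stable spectrum, the FHN nonlinearity places very little restriction on hysteresis. Arbitrarily weak linear feedback of one sign can approximate any Hopf branch. Up to fast phases, it can also approximate any one-parameter family of flows. Under (N1) and (N2), the deciding quantity is the product of weight and delay. When it is small, at most one small cycle exists. When it is allowed to reach a constant depending on the target and the accuracy, the target can be realized.

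The results have several limits. They concern added delays, and they do not show that the single-delay model has the same variety. The amplitudes and parameter windows are small, and we have not optimized the number of delays or phases. In Theorem 2 the rest state coexists with the prescribed dynamics, but we have not constructed a complete loop between rest and a strange attractor. It remains open whether a number of delays independent of the target would suffice.

## Appendix. Proof of Lemma 4

Consider
$$D_*(z)=d(z+1)\prod_j\frac{z-i\Omega_j}{z+1}\;\exp g\Big(\frac1{z+1}\Big),$$
where $g$ is a polynomial with $g(0)=0$. Its only zeros in $\operatorname{Re}z\ge0$ are the simple zeros $i\Omega_j$.

Divide each prescribed Taylor polynomial by the factor in front of the exponential. The quotient is holomorphic and nonzero at $i\Omega_j$, so it has a local logarithm. The points $1/(1+i\Omega_j)$ are distinct and nonzero. Hermite interpolation at these points therefore gives a polynomial $g$ for which $D_*$ has the prescribed jets.

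The difference $D_*(z)-dz$ is an entire function of $1/(z+1)$. Write it as $\sum_{l\ge0}a_l(z+1)^{-l}$, where $|a_l|\le C2^{-l}$. It is the Laplace transform of a measure on $[0,\infty)$, consisting of an atom $a_0$ at zero and the density
$$e^{-T}\sum_{l\ge1}\frac{a_lT^{l-1}}{(l-1)!}=O(e^{-T/2}).$$
Truncate this measure, and concentrate its mass on each cell of a fine partition at one point. This gives finite exponential sums that converge to $D_*-dz$ locally uniformly in $\operatorname{Re}z>-1/4$. They are uniformly bounded in $\operatorname{Re}z\ge0$.

The functions $T^le^{-i\Omega_jT}$, $0\le l\le n$, are linearly independent on $(0,\infty)$. Hence the jets of finitely many fixed exponentials $e^{-zT}$ span the whole space of $n$-jets at the points $i\Omega_j$. Including these exponentials gives the surjectivity assertion. It also lets us restore the prescribed jets exactly, with coefficients that tend to zero.

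Because of the term $dz$, all zeros of the resulting functions in $\operatorname{Re}z\ge0$ lie in a fixed half-disc. By Hurwitz's theorem, a sufficiently good approximation has exactly one zero near each $i\Omega_j$ and no other zero in this half-disc. That zero is $i\Omega_j$ itself. ∎
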